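# Selective Mirroring With Dependent Samples: Optimal Asymptotic Convergence Rates on Spherical Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective mirroring raises the normalized convergence rate of evolution strategies (ESs) with positive recombination weights from 0.25 to 0.390. This paper determines how much more can be gained on spherical functions by changing the sampling and the recombination. We allow any rotation-invariant joint distribution of $n$ mutations in dimension $d\ge n+5$. The $m$ worst offspring are mirrored, and the $\mu$ steps that survive pairwise selection are combined with arbitrary real coefficients. We derive the optimal rate in closed form as $n\to\infty$, for all limits of $n/d$ and $m/n$ and all limits of $\mu/n$ in $(0,1)$. A randomly rotated regular simplex with positive weights attains it.

If $n/d\to0$ and half of the evaluated points are selected, the optimum without mirroring is $1/4+1/(2\pi)\approx0.409$. With mirroring it evaluates numerically to 0.430, and only about 4.7% of the offspring are then mirrored. We also prove the conjecture of Auger, Brockhoff and Hansen from which the value 0.390 was obtained.

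**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Dependencies between the offspring of an ES can make it faster. Auger, Brockhoff and Hansen [3] showed this for weighted recombination. Their algorithm draws $n$ independent offspring, mirrors the $m$ worst at the parent, keeps the better point of each pair, and recombines the $\mu$ best remaining points. They conjectured a formula for its large-population rate on spherical functions. Its maximum is 0.390, reached at $m\approx0.19n$. Independent sampling alone yields 0.25 with positive weights, and 0.5 when all offspring are recombined with weights of both signs [2].

Mirroring is only one way to couple offspring. Teytaud et al. [11] compare several forms of isotropic sampling, and Wang et al. [12] combine mirrored and orthogonal directions. For independent samples, Akimoto et al. [1] treat populations that grow with the dimension. To our knowledge, the best rate over *all* couplings has not been determined when a given fraction of the offspring is recombined, with or without mirroring. For $n\ll d$, counting dimensions gives the bound 0.5 whatever the fraction.

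This paper finds that best rate. Suppose that
$$n\to\infty,\quad d\ge n+5,\quad \frac nd\to\alpha\in[0,1],\quad \frac mn\to r\in[0,1],\quad \frac\mu n\to s\in(0,1). \tag{1}$$
With $p=\min\{r,s/2\}$, $a=\Phi^{-1}(p)$ and $b=\Phi^{-1}(p+1-s)$, let
$$I(s,r)=s+b\varphi(b)-a\varphi(a)+\frac{(\varphi(b)-\varphi(a))^2}{1-s}. \tag{2}$$
We optimize the convergence rate per evaluation on spherical functions over all rotation-invariant couplings and all linear recombinations of the selected steps. The optimum satisfies
$$d\,\mathrm{CR}^{\rm opt}\longrightarrow\frac{-\ln\bigl(1-\alpha I(s,r)\bigr)}{2\alpha(1+r)}. \tag{3}$$
For $\alpha=0$, which is the regime of [3], the right-hand side means $I(s,r)/(2(1+r))$. Our contributions are

- the upper bound in (3), derived from an exponential tail bound that is uniform over all configurations of mutations,
- its extension to a number of mirrored offspring chosen from the observed fitness values, a variant mentioned but not analyzed in [3, footnote 3],
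- a strategy with Gaussian mutations and positive weights that attains (3), and
- a proof of Conjecture 1 of [3].

The upper bound is the main contribution. The matching strategy uses known ideas. Simplex couplings appear in Monte Carlo estimation [10], and recombining steps that sum to zero has the same effect as subtracting a constant from all weights, as natural evolution strategies do [13].

Section 2 describes the algorithms. Section 3 proves the upper bound and Section 4 shows that it is attained. Section 5 gives numerical values and Section 6 concludes.

**Notations.** The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=\Phi^{-1}$. Boundary terms such as $a\varphi(a)$ are zero at infinite endpoints. Given vectors $\boldsymbol u_1,\dots,\boldsymbol u_n$, the orthogonal projection onto the span of those with index in $S$ is $P_S$. The vector $\boldsymbol g$ is always standard multivariate normal.

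## 2. DEPENDENT SAMPLING AND SELECTIVE MIRRORING

### 2.1 The Class of Strategies

We minimize a spherical function $f$, that is, a strictly increasing function of $\|\boldsymbol x\|$ on $\mathbb R^d$. An iteration costs $\lambda=n+m$ evaluations.

> **Algorithm 1** One iteration with dependent samples and selective mirroring
>
> 1. Draw nonzero steps $\boldsymbol z_1,\dots,\boldsymbol z_n$ and factors $\ell_1,\dots,\ell_n>0$. Given $\boldsymbol X_k$ and the past, their joint law must be invariant under applying one orthogonal map to all steps.
> 2. Evaluate $F_i=f(\boldsymbol X_k+\boldsymbol z_i)$. Let $M$ index the $m$ largest values.
> 3. For $i\in M$, evaluate $F_i'=f(\boldsymbol X_k-\ell_i\boldsymbol z_i)$.
> 4. Put $H_i(M)=\min\{F_i,F_i'\}$ for $i\in M$, and $H_i(M)=F_i$ otherwise. Let $S$ index the $\mu$ smallest $H_i(M)$.
> 5. Choose any $\boldsymbol X_{k+1}\in\boldsymbol X_k+\operatorname{span}\{\boldsymbol z_i:i\in S\}$.

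Ties are broken by index. Step 1 admits independent, antithetic and orthogonal directions, unequal lengths and every step-size rule. The factors $\ell_i$ cover the resampled lengths of [3]. The coefficients in Step 5 may be negative and may even depend on the position of the optimum. Omitting pairwise selection can only shrink the span in Step 5, so our upper bounds hold in that case too.

For fixed $n,m,\mu$, the convergence rate of an iteration is
$$\mathrm{CR}=\frac1\lambda E[-\ln R],\qquad R=\frac{\|\boldsymbol X_{k+1}\|}{\|\boldsymbol X_k\|},$$
where the expectation is conditional on the past. Its supremum over all instances of Algorithm 1 is $\mathrm{CR}^{\rm opt}$. By summation, $\mathrm{CR}^{\rm opt}$ also bounds the expected rate over any number of iterations.

### 2.2 Simplex Sampling

Let $2\le n\le d$, and let $\Pi$ be the projection of $\mathbb R^n$ that subtracts the mean of the coordinates. The unit vectors $\boldsymbol v_i=\sqrt{n/(n-1)}\,\Pi\boldsymbol e_i$ form a regular simplex. Draw a uniformly distributed $d\times n$ matrix $O$ with orthonormal columns, and an independent $\chi$-distributed variable $\chi$ with $d$ degrees of freedom. *Simplex sampling* uses
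$$\boldsymbol z_i=\sigma_k\,\chi\,O\boldsymbol v_i,\qquad \ell_i=1.$$
Each $\boldsymbol z_i/\sigma_k$ is standard multivariate normal. Every fixed linear combination of the steps is also an isotropic normal vector of known variance. Under random selection, the recombined step can therefore be normalized to be exactly standard normal, which avoids the step-size bias discussed in [3].

### 2.3 Algorithm Parameters

Let $1\le\mu<n$, and let $\nu_1>\dots>\nu_n$ be the expected order statistics of $n$ independent standard normal variables. Put $m'=\min\{m,\lfloor\mu/2\rfloor\}$ and $K=\{\mu-m'+1,\dots,n-m'\}$. With $\bar\nu$ the mean of the $\nu_j$ over $K$, define
$$y_j=(\nu_j-\bar\nu)1_{\{j\notin K\}},\qquad w_j=\frac{|y_j|}{\sum_i|y_i|},\qquad \sigma_k=\frac{\|\boldsymbol X_k\|}{d}\sqrt{\frac{n-1}{n}}\sum_i|y_i|. \tag{4}$$
For $j\le\mu-m'$, the weight $w_j$ goes to the $j$th best unmirrored offspring. For $j>n-m'$, it goes to the mirror of that offspring. If the intended point loses against its partner or its index is not in $S$, the weight is *dropped*, meaning that it stays on the parent. For $m=0$ nothing is dropped, and this is ordinary recombination of the $\mu$ best offspring with fixed, positive, decreasing weights.

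## 3. CONVERGENCE RATE UPPER BOUNDS

Progress is limited by the projection of the direction to the optimum onto the span of the selected steps. We bound this projection for a Gaussian direction, first with fixed selection thresholds and then with selection by ranks. Since $-\ln(1-t)$ is convex, a bound on the mean would not suffice when $\alpha>0$. We therefore prove tail bounds.

### 3.1 One-Dimensional Results

For an interval $J=(a,b)$, let $D(J)=\min_c\int_J(x-c)^2\varphi(x)\,dx$. If $z=\Phi(b)-\Phi(a)>0$, the minimizer is $c=(\varphi(a)-\varphi(b))/z$, and integration by parts gives
$$D(J)=z-\varphi(b)(b-c)-\varphi(a)(c-a). \tag{5}$$
Thus (2) reads $I(s,r)=1-D((a,b))$. This defines $I$ on all of $[0,1]^2$. Arguments larger than one are replaced by one.

**Lemma 1.** *The function $I$ takes values in $[0,1]$. It is uniformly continuous, concave, and nondecreasing in each argument. For all $-\infty\le a\le b\le\infty$,*
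$$1-D((a,b))\le I\bigl(\Phi(a)+1-\Phi(b),\,\Phi(a)\bigr).$$

*Proof.* Write $D[p,q]=\min_c\int_p^q(Q(u)-c)^2du$, which is continuous on $0\le p\le q\le1$. In the interior, put $a=Q(p)$ and $b=Q(q)$. The partial derivatives of $D$ are $-(c-a)^2$ and $(b-c)^2$, and those of $c$ are $(c-a)/z$ and $(b-c)/z$. Half the Hessian form of $D$ at a vector $(x,y)$ is therefore
$$\frac{c-a}{\varphi(a)}x^2+\frac{b-c}{\varphi(b)}y^2-\frac{\bigl((c-a)x+(b-c)y\bigr)^2}{z}.$$
This is nonnegative by Cauchy–Schwarz, because $(c-a)\varphi(a)+(b-c)\varphi(b)\le z$ by (5). Hence $D$ is convex.

The convex function $p\mapsto D[p,p+1-s]$ is symmetric about $s/2$, so
$$I(s,r)=\max\{1-D[p,p+1-s]:0\le p\le\min\{r,s\}\}.$$
This gives concavity, monotonicity in $r$ and the stated inequality. Monotonicity in $s$ and the range $[0,1]$ follow because $D$ grows with the interval. Continuity is inherited from $D$. □

The next lemma uses the following result of Bubeck and Eldan [4, Lemma 2]: a real log-concave random variable with variance $v$ has third central moment at most $2v^{3/2}$. We also use that a log-concave density $\rho$ on $[0,\infty)$ has a nondecreasing hazard rate, so that
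$$\int_y^\infty\rho\le e^{-\rho(0)y}. \tag{6}$$
Values at endpoints are always one-sided limits.

**Lemma 2.** *For $0<L\le\infty$ there is a smooth, concave, nondecreasing function $\psi_L:(0,\infty)\to(0,1]$ with the following property. If $\rho$ is a probability density on $[0,L)$ with $\rho(0)>0$ and $\rho(y)e^{y^2/2}$ is log-concave, then*
$$\rho(0)\int y\rho(y)\,dy\le\psi_L(\rho(0)). \tag{7}$$
*Equality holds for the densities $q_t(y)\propto e^{-ty-y^2/2}$ on $[0,L)$, $t\in\mathbb R$. Moreover, $\psi_L$ is nondecreasing in $L$, and it tends to $0$ at $0$ and to $1$ at $\infty$.*

*Proof.* Let $G$, $v$ and $\kappa$ be the mean, variance and third central moment of $q_t$. The value $\eta=q_t(0)$ increases from $0$ to $\infty$ with $t$, so we may define $\psi_L(\eta)=\eta G$. Differentiation in $t$ gives $\eta'=\eta G$, $G'=-v$ and $v'=-\kappa$. Hence $d\psi_L/d\eta=G-v/G$, and
$$\Bigl(G-\frac vG\Bigr)'=-v+\frac\kappa G-\frac{v^2}{G^2}\le-v\Bigl(1-\frac{\sqrt v}{G}\Bigr)^2\le0.$$
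So $\psi_L$ is concave. A positive concave function on $(0,\infty)$ is nondecreasing, and (6) gives $\psi_L\le1$.

Given $\rho$, choose $t$ with $q_t(0)=\rho(0)$. The function $\ln(\rho/q_t)$ is concave and vanishes at zero. Unless $\rho=q_t$, there is thus a finite $y_0$ with $(y-y_0)(\rho(y)-q_t(y))\le0$ for all $y$. Integrating shows that the mean of $\rho$ is at most $G$, which is (7).

Applying (7) to the densities $q_t$ of a shorter interval gives monotonicity in $L$. As $t\to\infty$, dominated convergence gives $\eta/t\to1$ and $tG\to1$. As $t\to-\infty$, $\eta$ decays at least exponentially while $G=O(|t|)$. □

Call a probability density $\rho$ on $J=(a,b)$ *admissible* if $\rho/\varphi$ is log-concave and $\rho$ is positive at the finite endpoints. With $\bar x$ its mean, let
$$B(\rho)=1-\rho(b)(b-\bar x)-\rho(a)(\bar x-a).$$
Endpoint values are not stable under small changes in total variation. We therefore replace $B$ by the integral of a bounded function.

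**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and functions $\tau_J:\mathbb R\to[-C,C]$, jointly measurable in $J$ and the argument, such that $\tau_J$ vanishes outside $J$,*
$$\int\tau_J\varphi\ge D(J)-\varepsilon,\qquad\text{and}\qquad B(\rho)\ge\int\tau_J\rho\quad\text{for all admissible }\rho.$$

*Proof.* Let $L=b-a$. If $L<\varepsilon$, take $\tau_J=0$. Indeed $D(J)\le\varepsilon$, and $B(\rho)=\int(x-\bar x)(-\ln\rho)'\rho\ge0$ because $(-\ln\rho)'$ is nondecreasing.

Now let $L\ge\varepsilon$ and put $\varepsilon'=\varepsilon/6$. Choose $\zeta>0$ with $\psi_\infty(\zeta)\le\varepsilon'$. Then choose $h>0$ with
$$\sqrt h\le\varepsilon',\qquad h\le\varepsilon'\zeta,\qquad \psi_\varepsilon\bigl(1/(2\sqrt h)\bigr)\ge1-\varepsilon'.$$
Neither choice depends on $J$.

Suppose that $b$ is finite, and apply Lemma 2 to the variable $b-x$. The density $\varphi/z$ is an equality case, so $z\psi_L(\eta_0)=\varphi(b)(b-c)$ for $\eta_0=\varphi(b)/z$. Let $A_0+A_1\eta$ be the tangent to $\psi_L$ at $\eta_0+\zeta$. Then $0\le A_0\le1$ and $0\le A_1\le1/\zeta$. As $\psi_L$ is subadditive,
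$$A_0+A_1\eta_0\le\psi_L(\eta_0+\zeta)\le\psi_L(\eta_0)+\varepsilon'. \tag{8}$$

For admissible $\rho$, put $\eta=\rho(b)$ and $\tilde\eta=h^{-1}\int_{b-h}^b\rho$. By (6),
$$\tilde\eta\ge\frac{1-e^{-h\eta}}h\ge\frac\eta{1+h\eta}.$$
If $\eta\le1/\sqrt h$, concavity gives $\psi_L(\eta)\le(1+\sqrt h)\psi_L(\tilde\eta)$. Otherwise $\tilde\eta\ge1/(2\sqrt h)$, and so $\psi_L(\tilde\eta)\ge1-\varepsilon'$. In both cases $\psi_L(\eta)\le\psi_L(\tilde\eta)+\varepsilon'$. Consequently
$$\rho(b)(b-\bar x)\le\int\tau^+\rho,\qquad\text{where}\quad \tau^+(x)=A_0+\varepsilon'+\frac{A_1}{h}1_{\{x>b-h\}}.$$
By $|\varphi'|\le1$ and (8),
$$\int_J\tau^+\varphi\le zA_0+\varepsilon'+A_1(\varphi(b)+h)\le\varphi(b)(b-c)+3\varepsilon'.$$
If $b=\infty$, put $\tau^+=0$. Define $\tau^-$ symmetrically at $a$. By (5), the function $\tau_J=(1-\tau^+-\tau^-)1_J$ has the required properties. □

### 3.2 Selection With Fixed Thresholds

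The following bound involves the *realized* numbers of selected indices. These need not be concentrated when the vectors are strongly correlated.

The proof removes correlations by conditioning on a few coordinates, an idea known from [7, 9]. Boundary integrals and log-concavity are also used by Ivanov [6], for a different inequality about Gaussian densities on an orthant.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\boldsymbol u_1,\dots,\boldsymbol u_n$ be unit vectors, let $x_i=\langle\boldsymbol u_i,\boldsymbol g\rangle$, and let $-\infty\le a_i\le b_i\le\infty$. Put $S=\{i:x_i\notin(a_i,b_i)\}$ and $S^-=\{i:x_i\le a_i\}$. Then*
$$\Pr\Bigl(\|P_S\boldsymbol g\|^2>nI\bigl(|S|/n,|S^-|/n\bigr)+\varepsilon n\Bigr)\le e^{-\gamma n}. \tag{9}$$

*Proof.* **Reduction to a basis.** Add $n$ new orthonormal directions $\boldsymbol e_i'$ and replace $\boldsymbol u_i$ by $\sqrt{1-t^2}\,\boldsymbol u_i+t\boldsymbol e_i'$. These vectors are linearly independent. Almost surely, $S$ and $S^-$ are unchanged for small $t>0$. The lower limit of the projected norm as $t\to0$ is at least the original norm, as one sees by keeping only a subset of $S$ that is a basis of the original span. By Fatou's lemma, it suffices to treat the case where the $\boldsymbol u_i$ form a basis of $\mathbb R^n$.

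**A conditional inequality.** Take $C$ and $\tau_J$ from Lemma 3 with $\varepsilon/2$. Fix $T\subseteq\{1,\dots,n\}$ and write $x_T=(x_i)_{i\in T}$. For $i\notin T$, standardize $x_i$ by its conditional mean and variance given $x_T$. Call the result $\tilde x_i$, and let $J_i$ be the image of $(a_i,b_i)$ under the same affine map.

Let $\mathcal F_T$ be generated by $S$ and $(x_i)_{i\in S\cup T}$, and let $N$ be the complement of $S\cup T$. Given $\mathcal F_T$, the vector $\tilde x=(\tilde x_i)_{i\in N}$ has density proportional to $e^{-V}$ on the box $\prod_{i\in N}J_i$, where
$$V(x)=\tfrac12(x-x^\circ)^\top\Sigma^{-1}(x-x^\circ).$$
Here $x^\circ$ and $\Sigma$ are the usual Gaussian conditional mean and covariance given the coordinates outside $N$. We have $\Sigma_{ii}\le1$, since these coordinates include $x_T$. Furthermore,
$$2V(\tilde x)=\|\boldsymbol g\|^2-\|P_{S\cup T}\boldsymbol g\|^2.$$

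The $i$th marginal $\rho_i$ of this density is proportional to a product of two factors. One is a normal density of variance $\Sigma_{ii}\le1$. The other is the Gaussian conditional probability that the remaining coordinates lie in their intervals. This second factor is positive and continuous. It is log-concave because marginals of log-concave functions are log-concave [8]. Thus $\rho_i$ is admissible on $J_i$.

Let $\bar x=E[\tilde x\mid\mathcal F_T]$. Integration by parts in each coordinate gives
$$E[2V(\tilde x)\mid\mathcal F_T]=2V(\bar x)+E\bigl[\langle\tilde x-\bar x,\nabla V(\tilde x)\rangle\mid\mathcal F_T\bigr]=2V(\bar x)+\sum_{i\in N}B(\rho_i).$$
We have $V\ge0$, and $\tau_{J_i}(\tilde x_i)=0$ for $i\in S\setminus T$. Lemma 3 therefore yields
$$\|P_S\boldsymbol g\|^2\le\|P_{S\cup T}\boldsymbol g\|^2\le E\Bigl[\|\boldsymbol g\|^2-\sum_{i\notin T}\tau_{J_i}(\tilde x_i)\Bigm|\mathcal F_T\Bigr]. \tag{10}$$

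**Conditioning on a violation.** Fix $s,r\in\{0,1/n,\dots,1\}$. Let $A$ be the intersection of the event in (9) with $\{|S|=sn,\ |S^-|=rn\}$. Let $0<\delta\le1/4$, and suppose that $\Pr(A)\ge e^{-\delta^3n}$. Write $\Pr'$ and $E'$ for probability and expectation given $A$. Since $A\in\mathcal F_T$ for every $T$, inequality (10) implies
$$E'\|P_S\boldsymbol g\|^2\le E'\|\boldsymbol g\|^2-\sum_{i\notin T}E'\tau_{J_i}(\tilde x_i). \tag{11}$$
By Jensen's inequality,
$$\delta E'\|\boldsymbol g\|^2\le\ln E'e^{\delta\|\boldsymbol g\|^2}\le\delta^3n-\tfrac n2\ln(1-2\delta),$$
so $E'\|\boldsymbol g\|^2\le(1+3\delta)n$.

We now choose $T$. Let $\pi_{i,T}$ be the density of $\tilde x_i$ given $x_T$ under $\Pr'$. Under $\Pr$, this density is $\varphi$. The relative entropy of $\Pr'$ with respect to $\Pr$ is at most $\delta^3n$. Apply the chain rule to the first $\lceil\delta n\rceil$ of the $x_i$ in a given order, and average over all orders. This shows that some $T$ with $|T|<\delta n$ satisfies
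$$\frac1{n-|T|}\sum_{i\notin T}E'\,\mathrm{KL}(\pi_{i,T}\,\|\,\varphi)\le\delta^2.$$
Put $\Delta_i=\int|\pi_{i,T}-\varphi|$. Pinsker's and Jensen's inequalities give $\sum_{i\notin T}E'\Delta_i\le2\delta n$.

Let $s_i$ be the standard normal measure of the complement of $J_i$, and let $r_i$ be that of the half-line below $J_i$. Lemmas 3 and 1 give
$$1-E'[\tau_{J_i}(\tilde x_i)\mid x_T]\le I(s_i,r_i)+\varepsilon/2+C\Delta_i.$$
Also $s_i\le\Pr'(i\in S\mid x_T)+\Delta_i$, so $\sum_{i\notin T}E's_i\le(s+2\delta)n$. Likewise $\sum_{i\notin T}E'r_i\le(r+2\delta)n$. Set $s_i=r_i=0$ for $i\in T$. By concavity and monotonicity of $I$, inequality (11) becomes
$$\tfrac1nE'\|P_S\boldsymbol g\|^2\le I(s+2\delta,r+2\delta)+\varepsilon/2+(4+2C)\delta.$$
For $\delta$ small enough, depending only on $\varepsilon$, the right-hand side is less than $I(s,r)+\varepsilon$. This contradicts the definition of $A$. Hence $\Pr(A)<e^{-\delta^3n}$, and summing over the $(n+1)^2$ pairs $(s,r)$ proves (9). □

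### 3.3 Selection by Ranks With Selective Mirroring

In Algorithm 1, whether an offspring is mirrored or selected depends on the whole population. We handle this by estimating both rank thresholds from small random subsamples.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$ and all unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_n$. For each $i$, let $F_i$ be a decreasing and $F_i'$ an increasing function of $x_i=\langle\boldsymbol u_i,\boldsymbol g\rangle$. Define $M$ and $S$ from these values as in Algorithm 1. With probability at least $1-e^{-\gamma n}$, simultaneously for all $m,\mu\le n$,*
$$\|P_S\boldsymbol g\|^2\le n\bigl(I(\mu/n,m/n)+\varepsilon\bigr).$$

*Proof.* By a union bound, it suffices to treat fixed $m$ and $\mu$. Let $\delta>0$ be small and $\delta n\ge1$.

Given $n$ ordered items and a target $t\ge0$, consider the following procedure. Sample $n'=\lceil\delta n\rceil$ items uniformly with replacement. Accept all items up to and including the $\lceil(t+\delta)n'\rceil$th item of the sorted sample, or all items if $t+\delta>1$. By Hoeffding's inequality, the number of accepted items lies between $\min\{t,1\}n$ and $(t+3\delta)n$, except with probability at most $2e^{-2\delta^3n}$.

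Apply the procedure to the $F_i$ in decreasing order with $t=m/n$, and call the accepted set $\hat M$. With a fresh sample, apply it to the $H_i(\hat M)$ in increasing order with $t=\mu/n+3\delta$, and call the accepted set $\hat S$. Except with probability at most $4e^{-2\delta^3n}$,
$$M\subseteq\hat M,\qquad |\hat M|\le m+3\delta n,\qquad \min\{n,\mu+3\delta n\}\le|\hat S|\le\mu+6\delta n. \tag{12}$$
Passing from $M$ to $\hat M$ then lowers at most $3\delta n$ of the values $H_i$ and raises none. No index loses more than $3\delta n$ ranks, so (12) implies $S\subseteq\hat S$.

Let $U$ be the span of the $\boldsymbol u_j$ with sampled indices, so that $\dim U\le4\delta n$. Condition on the sampled indices and on the projection $\boldsymbol g_U$ of $\boldsymbol g$ onto $U$. This fixes both acceptance thresholds, and $\boldsymbol g-\boldsymbol g_U$ remains standard normal on $U^\perp$. The event $i\in\hat M$ now says that $x_i$ lies in a fixed lower half-line. The event $i\in\hat S$ is the union of two events:

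- $F_i$ passes the second threshold, which is an upper half-line for $x_i$;
- $i\in\hat M$ and $F_i'$ passes the second threshold, which is a lower half-line for $x_i$.

Half-lines may be empty or all of $\mathbb R$. If the two overlap, we shorten the upper one.

Up to null sets, $\hat S$ is thus a set of the kind treated in Lemma 4, for the normalized projections $\boldsymbol u_i'$ of the $\boldsymbol u_i$ onto $U^\perp$, and $\hat S^-\subseteq\hat M$. If $\boldsymbol u_i\in U$, the status of $i$ is already fixed, and we use an arbitrary unit vector $\boldsymbol u_i'\in U^\perp$ with infinite thresholds.

Let $P'$ denote projections onto spans of the $\boldsymbol u_i'$. Lemma 4 with $\varepsilon/2$ and (12) give, except with exponentially small probability,
$$\|P_S\boldsymbol g\|^2\le\|\boldsymbol g_U\|^2+\|P'_{\hat S}\boldsymbol g\|^2\le\|\boldsymbol g_U\|^2+nI\Bigl(\frac\mu n+6\delta,\frac mn+3\delta\Bigr)+\frac{\varepsilon n}2.$$
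The chi-square tail bound gives $\|\boldsymbol g_U\|^2\le8\delta n$, again except with exponentially small probability. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. □

### 3.4 Finite Dimension Results

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$ and $d\ge n+5$, every instance of Algorithm 1 on a spherical function satisfies*
$$E[-\ln R]\le E\Bigl[-\frac12\ln\Bigl(1-\frac nd\bigl(I(\mu/n,m/n)+\varepsilon\bigr)\Bigr)\Bigr]+\frac{\varepsilon n}d,$$
*where $-\ln t=\infty$ for $t\le0$. Here $m$ and $\mu$ may be random and may depend on all fitness values of the iteration.*

*Proof.* Scale so that $\|\boldsymbol X_k\|=1$, and put $\boldsymbol\theta=-\boldsymbol X_k$ and $\boldsymbol u_i=\boldsymbol z_i/\|\boldsymbol z_i\|$. Step 5 implies $R^2\ge1-\|P_S\boldsymbol\theta\|^2$. Let $A$ be the event that
$$d\|P_S\boldsymbol\theta\|^2>n\bigl(I(\mu/n,m/n)+\varepsilon\bigr)$$
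for some pair $(m,\mu)$. It suffices to show that $A$ contributes at most $\varepsilon n/d$ to the expectation, even if the best point in the span of all $n$ steps is used on $A$.

For this computation, rotation invariance allows us to regard the steps and factors as fixed and $\boldsymbol\theta$ as uniform on the sphere. Let $\tilde{\boldsymbol g}$ be the projection of $\sqrt d\,\boldsymbol\theta$ onto an $n$-dimensional subspace that contains the steps. The rankings are those of
$$F_i=\|\boldsymbol z_i\|^2-\frac{2\langle\boldsymbol z_i,\tilde{\boldsymbol g}\rangle}{\sqrt d},\qquad F_i'=\ell_i^2\|\boldsymbol z_i\|^2+\frac{2\ell_i\langle\boldsymbol z_i,\tilde{\boldsymbol g}\rangle}{\sqrt d}.$$

We compare $\tilde{\boldsymbol g}$ with a normal vector, as in [5]. Its density on the ball of radius $\sqrt d$ is
$$\frac{\Gamma(d/2)}{\Gamma((d-n)/2)(\pi d)^{n/2}}\Bigl(1-\frac{\|\boldsymbol x\|^2}d\Bigr)^{(d-n-2)/2}.$$
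The ratio to the standard normal density is largest at $\|\boldsymbol x\|^2=n+2$. There it equals $\Lambda(d/2)/\Lambda((d-n-2)/2)$, where $\Lambda(t)=\Gamma(t+1)(e/t)^t$. The function $\Lambda(t)/\sqrt t$ decreases, by Binet's form of Stirling's formula. So for $n\ge3$ the ratio is at most $\sqrt{d/(d-n-2)}\le\sqrt n$. Theorem 1 now gives $\Pr(A)\le\sqrt n\,e^{-\gamma n}$.

We always have $-2\ln R\le W$, where $W=\|\tilde{\boldsymbol g}\|^2/(d-\|\tilde{\boldsymbol g}\|^2)$. This is distributed as a ratio of independent chi-square variables with $n$ and $d-n$ degrees of freedom. Hence
$$EW^2=\frac{n(n+2)}{(d-n-2)(d-n-4)}\le\frac{(n+5)^4}{d^2}.$$
By Cauchy–Schwarz, $E[W1_A]\le(n+5)^2n^{1/4}e^{-\gamma n/2}/d$. This is at most $\varepsilon n/d$ for large $n$. □

## 4. CONVERGENCE RATES WITH SIMPLEX SAMPLING

### 4.1 Finite Dimension Results

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables with average $\bar\xi$, and let $\boldsymbol\xi^\downarrow$ list them in decreasing order. Give offspring $i$ the *score* $\xi_i-\bar\xi$ and its mirror the opposite score, with higher scores being better. Let $\boldsymbol y'$ be the vector $\boldsymbol y$ of (4) with the entries dropped under this ranking set to zero. Define
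$$Y_n=E\bigl[2\langle\Pi\boldsymbol y',\boldsymbol\xi^\downarrow\rangle-\|\Pi\boldsymbol y'\|^2\bigr].$$
This quantity does not depend on $d$.

**Lemma 5.** *For $1\le\mu<n\le d$, simplex sampling with the parameters (4) satisfies $ER^2=1-Y_n/d$ on spherical functions. Hence*
$$\mathrm{CR}\ge-\frac1{2\lambda}\ln\Bigl(1-\frac{Y_n}d\Bigr).$$
*If $m=0$, then $Y_n=\sum_{j\le\mu}\nu_j^2+\bigl(\sum_{j\le\mu}\nu_j\bigr)^2/(n-\mu)$.*

*Proof.* Let $\boldsymbol\theta=-\boldsymbol X_k/\|\boldsymbol X_k\|$. We may write $O^\top\boldsymbol\theta=(\xi_1,\dots,\xi_n)/\|\boldsymbol g\|$, where the $\xi_i$ are the first $n$ coordinates of $\boldsymbol g\in\mathbb R^d$. All steps have the same length, so offspring and mirrors are ranked exactly by their scores. Substituting (4) gives
$$R^2=1-\frac{2\chi}{d}\,\frac{\langle\Pi\boldsymbol y',\boldsymbol\xi^\downarrow\rangle}{\|\boldsymbol g\|}+\frac{\chi^2}{d^2}\|\Pi\boldsymbol y'\|^2.$$
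The ranking depends only on $\boldsymbol g/\|\boldsymbol g\|$, which is independent of $\|\boldsymbol g\|$. Since $E\chi=E\|\boldsymbol g\|$ and $E\chi^2=d$, we obtain $ER^2=1-Y_n/d$. Jensen's inequality gives the bound on CR.

The entries of $\boldsymbol y$ sum to $-n\bar\nu$. Thus $\Pi\boldsymbol y$ has entries $\nu_j$ outside $K$ and $\bar\nu$ on $K$, and
$$E\bigl[2\langle\Pi\boldsymbol y,\boldsymbol\xi^\downarrow\rangle-\|\Pi\boldsymbol y\|^2\bigr]=\sum_{j\notin K}\nu_j^2+(n-\mu)\bar\nu^2. \tag{13}$$
For $m=0$ we have $\boldsymbol y'=\boldsymbol y$, and $\sum_j\nu_j=0$ gives the stated formula. □

### 4.2 Asymptotic Results

**Theorem 3.** *Under (1), the optimal convergence rate of Algorithm 1 on spherical functions satisfies (3). Simplex sampling with the positive weights and the scale-invariant step-size in (4) attains this limit.*

*Proof.* Since $s<1$, we have $I(s,r)<1$. The upper bound follows from Theorem 2 by letting $\varepsilon\to0$. By Lemma 5, it remains to show that $Y_n/n\to I(s,r)$.

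Define the *profile* of $\boldsymbol t\in\mathbb R^n$ as the function $u\mapsto t_{n+1-\lceil nu\rceil}$ on $(0,1)$. Take the $\xi_i$ from one infinite sequence. Almost surely, the profile of $\boldsymbol\xi^\downarrow$ converges pointwise to $Q$. Both have norm one in $L^2(\Pr\times du)$, so the convergence also holds in that space. By Jensen's inequality, the profile of $\boldsymbol\nu$ converges to $Q$ in $L^2(du)$.

Put $p=\min\{r,s/2\}$ and $q=p+1-s$. In the limit, the set $K$ corresponds to the interval $(p,q)$. Therefore (13), divided by $n$, tends to $1-D[p,q]=I(s,r)$.

We finally show that dropped weights are negligible. The profile of the scores after pairwise selection converges, for $u\ne r$, to
$$\omega(u)=|Q(u)|\quad(u<r),\qquad\omega(u)=Q(u)\quad(u>r). \tag{14}$$
Up to a null set, $\{\omega>Q(q)\}=(0,p)\cup(q,1)$. For $r\ge s/2$, this follows from $Q(p)=-Q(q)$. For $r<s/2$, it follows from $|Q(r)|=Q(1-r)>Q(q)$.

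This set has measure $s$, and $\omega$ takes each value at most twice. So for almost every $u$ in the set, the fraction of better scores tends to a limit smaller than $s$, and the corresponding index eventually lies in $S$. The intended point also eventually wins its pair. Indeed, $u<p$ implies $Q(u)<0$, while $q<u<r$ forces $q=1-s/2$ and hence $Q(u)>0$.

The profiles of $\boldsymbol y$ converge in $L^2$, so their squares are uniformly integrable. It follows that $E\|\boldsymbol y-\boldsymbol y'\|^2=o(n)$. By Cauchy–Schwarz, $Y_n$ differs from (13) by $o(n)$. □

**Corollary 1.** *Consider Algorithm 1 on spherical functions with $n\to\infty$, $n/d\to0$ and $\mu\le\lambda/2$. The optimal limit of $d\,\mathrm{CR}$ is $1/4+1/(2\pi)$ for $m=0$, and*
$$c^*=\max_{0\le r\le1}\frac{I\bigl((1+r)/2,\,r\bigr)}{2(1+r)}$$
*when $m$ is optimized. If $m$ and $\mu\le\lambda/2$ are chosen from the observed fitness values, then $d\,E[-\ln R]/E\lambda\le c^*+o(1)$ still holds.*

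*Proof.* Equation (2) gives $I(1/2,0)=1/2+1/\pi$. The quotient at $r=1$ equals $1/4$, so the maximum is attained at some $r<1$, where Theorem 3 applies. The upper bounds follow from Theorem 2, because $nI(\mu/n,m/n)\le2c^*\lambda$ for every outcome, and $I(\mu/n,0)\le I(1/2,0)$ when $m=0$. □

The same profiles settle the case of independent samples. Let $Z_1\ge\dots\ge Z_n$ be the sorted scores after pairwise selection, with $\bar\xi$ replaced by zero. By [3, Theorem 4 and Eq. (24)], the algorithm of [3] with optimal positive weights and step-size has the infinite-dimensional normalized rate $\sum_j\max\{EZ_j,0\}^2/(2\lambda)$.

**Corollary 2** (Conjecture 1 of [3]). *As $n\to\infty$ and $m/n\to r\le1/2$, this rate tends to*
$$\frac{1/2+r-Q(r)\varphi(Q(r))}{2(1+r)}.$$

*Proof.* Before sorting, the score profile converges in $L^2(\Pr\times du)$ to the function $\omega$ of (14). Sorting, taking expectations and taking positive parts are all contractions in $L^2$. Hence
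$$\frac1n\sum_j\max\{EZ_j,0\}^2\to\int_0^1\max\{\omega,0\}^2=\frac12+\int_0^rQ^2=\frac12+r-Q(r)\varphi(Q(r)).\qquad\square$$

The numerator consists of the first three terms of (2) at $s=1/2+r$. For these parameters and $\alpha=0$, the last term of (2) is therefore exactly what all other couplings and recombination rules can add.

## 5. NUMERICAL VALUES

Table 1 evaluates the closed form (3). No simulation is involved.

| mirrored fraction $r$ | selected fraction $\mu/\lambda$ | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|---|
| 0 | 1/2 | 0.409 | 0.526 | 0.85 |
| 0.05 | 1/2 | 0.430 | 0.572 | 1.11 |
| 0.1886 | 0.579 | 0.412 | 0.567 | 1.65 |

**Table 1:** Limits of $d\,\mathrm{CR}^{\rm opt}$. The last row uses the parameters at which independent samples reach 0.390.

The quotient in Corollary 1 is a concave function divided by a positive affine one, so it is unimodal. Numerically, $c^*\approx0.430$, attained at $r\approx0.047$.

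For $\alpha=0$, simplex sampling without mirrors already exceeds 0.390. It does so with a smaller selected fraction than the optimum of [3], and all its evaluations can be made in parallel. With $\mu=\lambda/2$, selective mirroring then adds only about 5%. For $\alpha=1$, mirroring one offspring in twenty adds about 30%.

## 6. SUMMARY AND CONCLUSION

We have determined the optimal large-population rate of selective mirroring on spherical functions, over all rotation-invariant samples of at most $d-5$ steps and all linear recombinations of the selected steps. For $n\ll d$, the value 0.390 of [3] can be raised to about 0.412 with the same selection parameters, and to about 0.430 when half of the evaluated points are selected. Neither limit can be exceeded within this class.

For $\alpha=0$ and $r=0$, the optimum tends to 0.5 as $s\to1$, and all weights stay positive. Once dependent samples are allowed, the rate is thus limited by the number of discarded offspring rather than by the sign of the weights.

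Our upper bounds are asymptotic in $n$, and we do not claim that the simplex is optimal for each small population. They do not cover sampling distributions that learn preferred directions, or rules that mirror offspring other than the worst. The exact optimum for finite $n$ and the behavior of simplex sampling on non-spherical functions remain open.
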